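# The Exact Leading Constant for RMSProp and Adam under Generalized Smoothness and Affine Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the leading term of the worst-case convergence rate of unmodified Adam, with RMSProp as the case $\beta_1=0$. The objective is $(L_0,L_1)$-smooth and the noise has affine variance with constants $(\sigma_0,\sigma_1)$. Neither condition is imposed coordinate-wise. For every fixed momentum $\beta_1$ and stabilizer $\lambda>0$, we show that the average expected $\ell_1$ norm of the gradient is at most
$$(1+o(1))\sqrt d\,(2\Delta L_0\sigma_0^2/T)^{1/4},$$
where $\Delta$ is the initial gap. The constants $L_1$, $\sigma_1$, $\beta_1$ and $\lambda$ affect only lower-order terms. In every even dimension the bound is attained for our schedule, numerical constant included. In every dimension, no other constant stepsize or $\beta_2$ improves it by more than an absolute factor. The main tool is a moment bound that controls rare trajectories with exponentially large gradients.

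## 1 Introduction

RMSProp and Adam (Kingma & Ba, 2015) are commonly applied to losses whose curvature and noise grow with the gradient. Zhang, Zhou and Zou (2025) proved an $O(\epsilon^{-4})$ complexity in expectation for this setting. Their theorem has three restrictions:

- Smoothness and noise are assumed separately in every coordinate.
- The denominator is changed from $\sqrt v+\lambda$ to $\sqrt{v+\zeta}$.
- The coefficient of $\epsilon^{-4}$ grows polynomially with $L_1$, the multiplicative noise level and $1/\zeta$.

They leave convergence in expectation of the original Adam under $(L_0,L_1)$-smoothness as an open problem.

We remove all three restrictions. We also identify the coefficient: in even dimension, our schedule reaches $\ell_1$ accuracy $\epsilon$ after $(2+o(1))d^2\Delta L_0\sigma_0^2\epsilon^{-4}$ iterations in the worst case.

### 1.1 Related work

#### 1.1.1 Relaxed Assumptions

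For $L_0$-smooth objectives with bounded variance, SGD has complexity $O(\Delta L_0\sigma_0^2\epsilon^{-4})$ (Ghadimi & Lan, 2013). This is optimal in high dimension (Arjevani et al., 2023). Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness. Under it, Crawshaw & Liu (2025) showed that several AdaGrad variants cannot recover the smooth complexity.

#### 1.1.2 Adaptive Optimizers

Li et al. (2023) and Hong & Lin (2024) obtained high-probability bounds for Adam under generalized smoothness and light-tailed noise. Wang et al. (2024) allowed affine variance for a version with one scalar denominator. Jin et al. (2026) treated coordinate-wise normalization under second-moment conditions. Their expectation bound requires the curvature to grow like $\|\nabla f\|^p$ with $p<1$. For smooth objectives, Li & Lin (2024) proved an $\ell_1$ rate for RMSProp and left the tightness of its factor $\sqrt d$ open.

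| Work | Update | Smoothness | Noise | Bound in expectation |
|---|---|---|---|---|
| Li & Lin (2024) | RMSProp | $L_0$ | coordinate-wise bounded variance | $\tilde O(\sqrt d(\Delta L_0\sigma_0^2/T)^{1/4})$ in $\ell_1$ |
| Wang et al. (2024) | scalar Adam | $(L_0,L_1)$ | affine | $O(T^{-1/4})$ |
| Zhang et al. (2025) | modified Adam | coordinate-wise $(L_0,L_1)$ | coordinate-wise affine | $O(T^{-1/4})$ |
| Jin et al. (2026) | Adam, $v_0>0$ | $p<1$ | polynomial growth | $O(\log T/\sqrt T)$, squared norm |
| This paper | Adam | $(L_0,L_1)$ | affine | $(1+o(1))\sqrt d(2\Delta L_0\sigma_0^2/T)^{1/4}$ in $\ell_1$ |

*Table 1: The closest guarantees in expectation.*

## 2 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be differentiable. The norm $\|\cdot\|$ is Euclidean, and operations on vectors are coordinate-wise. We write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$.

**Algorithm 1 (Adam).** Set $m_0=v_0=0$. For $t=1,\dots,T$, draw $g_t$ and set
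$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad x_{t+1}=x_t-\eta\frac{\hat m_t}{\sqrt{\hat v_t}+\lambda}.$$

The case $\beta_1=0$ is RMSProp with bias correction. We measure stationarity by
$$\mathcal E_q=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_q,\qquad q\in\{1,2\}.$$
Zhang et al. (2025) bound $\mathcal E_2$, which is at most $\mathcal E_1$.

### 2.1 Technical Assumptions

Fix $\Delta,L_0,\sigma_0>0$, $L_1\ge0$ and $\sigma_1\ge1$.

**Assumption 1.** $f(x_1)-\inf f\le\Delta$.

**Assumption 2 (Affine noise variance).** $\mathbb E_tg_t=\nabla f(x_t)$ and $\mathbb E_t\|g_t\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x_t)\|^2$.

**Assumption 3 ($(L_0,L_1)$-smoothness).** If $\|x-y\|\le1/L_1$, then
$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$

Zhang et al. (2025) assume, for every $i$, that $\mathbb E_tg_{t,i}^2\le D_0+D_1(\partial_if(x_t))^2$ and
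$$|\partial_if(x)-\partial_if(y)|\le(L_0/\sqrt d+L_1|\partial_if(x)|)\|x-y\|.$$
These conditions imply ours, with $\sigma_0^2=dD_0$, $\sigma_1^2=\max(1,D_1)$ and the same $L_0,L_1$. The converse fails. For example, $f(s,t)=(2+\sin t)\cosh s$ satisfies Assumption 3 with $L_0=L_1=11$, but $\partial_t^2f$ is unbounded on the set where $\partial_tf=0$.

### 2.2 Challenges and Insights

**Challenge 1: noise from other coordinates.** A coordinate with a tiny denominator can receive noise of size $\|\nabla f\|$. Its own descent need not pay for the resulting bias.

*Insight 1.* In such a coordinate, the second moment tends to grow relative to the total second moment. A bounded potential records this growth and charges the bias to the descent of all coordinates together.

**Challenge 2: rare, very large gradients.** Assumption 3 permits exponential growth, so a polynomially small failure probability does not control an expectation.

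*Insight 2.* We use one supermartingale twice. Without stopping, it gives a moment bound $\exp(\tilde O(T^{3/20}))$. With stopping, it gives a failure probability $\exp(-\tilde\Omega(T^{1/6}))$. The second exponent is larger.

**Challenge 3: large steps at large gradients.** Bounding each step by its maximum puts $L_1$ in the leading term.

*Insight 3.* On every time interval, the suitably scaled squared steps exceed a linear budget only logarithmically. The gradient can change only through those same steps. Summation by parts then makes their correlation a lower-order term.

## 3 Convergence Analysis of RMSProp and Adam

For $\eta_0>0$, we use the schedule
$$\eta=\eta_0T^{-1/2},\qquad 1-\beta_2=T^{-8/15}.\tag{1}$$
Let $B\ge2$ be an upper bound on $d,\Delta,L_0,L_1,\sigma_0,\sigma_1,\lambda,1/\lambda,\eta_0,1/\eta_0$ and $1/(1-\beta_1)$. From now on, $\lesssim$ and $\tilde O$ hide a factor $(B\log T)^C$ with $C$ absolute. Define
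$$d_\lambda=\frac{d\sigma_0^2}{(\sigma_0+\sqrt d\lambda)^2},\qquad \mathcal C=\frac\Delta{\eta_0}+\frac{\eta_0L_0d_\lambda}2.$$

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Under Assumptions 1–3, for all $\beta_1\in[0,1)$, $\lambda>0$, $\eta_0>0$ and $T\ge B^{C_0}$, Algorithm 1 with schedule (1) satisfies
$$\mathcal E_1^2\le\frac{(\sqrt d\sigma_0+d\lambda)\,\mathcal C}{\sqrt T}+\tilde O(T^{-31/60}),\qquad 
\mathcal E_2^2\le\frac{(\sigma_0+\lambda)\,\mathcal C}{\sqrt T}+\tilde O(T^{-31/60}).$$

The rate $T^{-1/4}$ therefore needs no knowledge of the problem constants. The best choice, $\eta_0^*=\sqrt{2\Delta/(L_0d_\lambda)}$, gives
$$\mathcal E_1\le(1+o(1))\sqrt d\left(\frac{2\Delta L_0\sigma_0^2}T\right)^{1/4},\qquad
\mathcal E_2^4\le(2+o(1))\min\Big\{d,\Big(1+\frac{\sigma_0}\lambda\Big)^2\Big\}\frac{\Delta L_0\sigma_0^2}T.\tag{2}$$

*Proof sketch.* Appendices A and B give pathwise bounds and a descent inequality. The argument then has three stages.

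**Stage I: tails.** The logarithm of the second moment can be treated as $\tilde O(1)$, even when it is weighted by the gradient norm (Lemma 3).

**Stage II: error terms.** The denominators and the gradient-weighted squared steps are bounded in terms of the average descent (Lemmas 4 and 5).

**Stage III: the constant.** All errors are absorbed, and concavity bounds the average squared normalized gradient by $d_\lambda+o(1)$. Cauchy–Schwarz finishes the proof (Appendix E).

## 4 Tightness of the Analysis

Both lower bounds use instances with $L_1=0$ and $\sigma_1=1$, so they apply to every class in Section 2.1. All problem constants and $\beta_1$ are fixed as $T\to\infty$.

**Theorem 2.** Let $d$ be even, and fix $\lambda,\eta_0>0$. For each large $T$ there is an instance on which Algorithm 1 with schedule (1) has
$$\mathcal E_1\ge(1-o(1))\sqrt d\,(2\Delta L_0\sigma_0^2/T)^{1/4}.$$

Hence, in even dimension, $\eta_0^*$ is asymptotically optimal, and with this choice
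$$\lim_{T\to\infty}T^{1/4}\sup_{\text{instances}}\mathcal E_1=\sqrt d\,(2\Delta L_0\sigma_0^2)^{1/4}.$$

In the construction, half of the coordinates slide down a slope without noise. The other half spend the whole noise budget jumping across quadratic wells. The halves exchange roles faster than $\hat v_t$ can react. The proof is in Appendix F.

**Theorem 3.** There is an absolute $c>0$ such that, for every $d$ and each large $T$, a single instance gives
$$\mathcal E_1\ge c\sqrt d\,(\Delta L_0\sigma_0^2/T)^{1/4}$$
for all $\eta>0$, $\beta_2\in[0,1)$ and $\lambda\ge0$.

The proof is in Appendix G.

## 5 Comparison with Existing Works

To guarantee $\mathcal E_2\le\epsilon$, the explicit RMSProp bound of Zhang et al. (2025) asks for at least a constant times
$$d^5D_0^3D_1^2\Delta L_0\zeta^{-2}\epsilon^{-4}$$
iterations. It has further $\epsilon^{-4}$ terms involving $L_1$. Under their assumptions, (2) needs at most $(2+o(1))d^2D_0\Delta L_0\epsilon^{-4}$ iterations, for every $\beta_1$ and $\lambda$.

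Wang et al. (2024) obtain optimal parameter dependence for scalar Adam and the smallest gradient along the run. They mention a per-coordinate adaptation, but their theorems concern the scalar update. Jin et al. (2026) allow faster noise growth and bound the squared norm, so their results are not contained in ours. Their expectation theorem excludes the exponent $p=1$ treated here.

Several ingredients are borrowed:

- the surrogate denominator (Ward et al., 2020);
- logarithmic telescoping (Défossez et al., 2022);
- the auxiliary momentum sequence (Liu et al., 2020);
- bounding denominators by the descent term (Wang et al., 2023; Li & Lin, 2024);
- localization by stopping (Li et al., 2023; Jin et al., 2026).

Our lower bounds combine linear descent with noisy curved directions, as Drori & Shamir (2020) do for SGD. They use separable objectives, as Jiang et al. (2024) do for AdaGrad. The new steps are Lemma 3, Lemma 5 and the alternating construction for Theorem 2.

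## 6 Conclusion

For fixed $\lambda>0$, generalized smoothness and multiplicative noise do not change Adam's worst-case $\ell_1$ rate to leading order. The required horizon $B^{C_0}$ is polynomial but large, and it depends on $1/\lambda$. We have not optimized it. The lower bounds concern Adam and the $\ell_1$ criterion, and are not claims about all algorithms.

## A Notation and Pathwise Bounds

Put $\delta=T^{-1/30}$, so that
$$a:=1-\beta_2=\delta^{16},\qquad \eta=\eta_0\delta^{15},\qquad aT=\delta^{-14}.$$
Only finitely many hidden factors occur below. For $C_0$ large, each is dominated by $\delta^{-1/8}$, and we use this without comment. The symbols $C_1,C_2,C_3,C_4$ denote deterministic quantities of size $\tilde O(1)$.

Let $F=f-\inf f$ and
$$\mu_t=\nabla f(x_t),\qquad G_t=\|\mu_t\|,\qquad S_t=B(1+G_t).$$
Then $\mathbb E_t\|g_t\|^2\le S_t^2$, and $\|\nabla f(y)-\mu_t\|\le S_t\|y-x_t\|$ whenever $\|y-x_t\|\le1/B$.

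Set $a_t=a/(1-\beta_2^t)$, $r_t=\eta/\sqrt{a_t}$ and $V_t=v_t/a$. The sequence $a_t$ decreases, and
$$\max(a,1/t)\le a_t\le a+1/t,\qquad r_t\lesssim\delta^7,\qquad \hat v_t=a_tV_t=(1-a_t)\hat v_{t-1}+a_tg_t^2.$$
With $\hat m_0=\hat v_0=0$, define
$$D_t=\sqrt{\hat v_t}+\lambda,\quad h_t=\frac{g_t}{D_t},\quad u_t=\frac{\hat m_t}{D_t},\quad e_t=1-\frac{D_{t-1}}{D_t},\quad Q_t=a_t(\|h_t\|^2+\|u_{t-1}\|^2).$$

**The auxiliary sequence.** Let $b_t=(1-\beta_1)/(1-\beta_1^t)$, so that $\hat m_t=(1-b_t)\hat m_{t-1}+b_tg_t$. Put
$$k_t=\sum_{j\ge t}\prod_{i=t}^j(1-b_i)\le B,\qquad c_t=b_t(1+k_{t+1})=\sum_{j\ge t}\frac{(1-\beta_1)\beta_1^{j-t}}{1-\beta_1^j}\in\Big[1,\frac1{1-\beta_1^t}\Big].$$
Since $k_t=(1-b_t)(1+k_{t+1})$, the points $z_t=x_t-\eta k_tu_{t-1}$ satisfy $z_1=x_1$ and
$$z_{t+1}-z_t=-\eta c_th_t+\eta k_tu_{t-1}e_t.\tag{3}$$

Let $\omega_t=\sqrt{\beta_2V_{t-1}}$ and $w_t=\sqrt{a_t}\,\omega_t+\lambda$. We have $w_t\le D_t\le w_t+\sqrt{a_t}|g_t|$. We also have $w_t\le D_{t-1}\le(1+2a_t)w_t$, because $a_t\le2/3$ for $t\ge2$ and $D_0=w_1$. Hence
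$$-2a_t\le e_t\le\min\big(1,\sqrt{a_t}|g_t|/w_t\big).\tag{4}$$

**Lemma 1.** The following hold on every trajectory.

(a) $Q_t\lesssim1$. Each of $\|x_t-x_{t-1}\|$, $\|z_t-x_t\|$ and $\|z_{t+1}-z_t\|$ is $\lesssim r_t\sqrt{Q_t}\lesssim\delta^7$.

(b) $S_j\le2S_t$ if $|t-j|\le2\delta^{-6}$, and $S_t\lesssim1+\min(F(z_t),F(z_{t+1}))$. In particular, $S_t\lesssim1$ for $t\le\delta^{-6}$.

(c) For some $C_1$, the sequence $Z_0=0$, $Z_t=(Z_{t-1}+Q_t-C_1a)_+$ satisfies $Z_t\lesssim\log(T+\|V_t\|_1)$.

*Proof.* (a) Let $q_t=a_t\|h_t\|^2\le d$. For $j\le t$, we have $\hat v_t\ge\beta_2^{t-j}\hat v_j/(t-j+1)$, and the weight of $g_j$ in $\hat m_t$ is at most $\beta_1^{t-j}$. With $\bar\beta=(1+\beta_1)/2$, this gives $|u_t|\lesssim\sum_{j\le t}\bar\beta^{t-j}|h_j|$. Cauchy–Schwarz and monotonicity of $a_t$ yield
$$Q_t\lesssim\sum_{j\le t}\bar\beta^{t-j}q_j\lesssim1.\tag{5}$$
The distance bounds follow from the definitions, (3) and (4).

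(b) By (a), $|S_{t+1}/S_t-1|\lesssim\delta^7$, which proves the first claim. Integrating Assumption 3 gives
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12(L_0+L_1\|\nabla f(x)\|)\|y-x\|^2\tag{6}$$
for $\|y-x\|\le1/B$. A step of length $1/B$ against the gradient shows that $\|\nabla f(x)\|\le1+2BF(x)$. Apply this at $z_t$ and $z_{t+1}$, and use (a).

(c) The numbers $P_{t,i}=1/a_t+V_{t,i}/\lambda^2\ge1$ satisfy $P_{t,i}\ge\beta_2P_{t-1,i}+g_{t,i}^2/\lambda^2$ for $t\ge2$. Thus
$$a_th_{t,i}^2\le\frac{g_{t,i}^2/\lambda^2}{P_{t,i}}\le1-\frac{\beta_2P_{t-1,i}}{P_{t,i}}\le\log\frac{P_{t,i}}{P_{t-1,i}}+2a.$$
Together with (5), this gives, for all $j\le t$,
$$\sum_{k=j}^tQ_k\le C_1\big(a(t-j+1)+\log(T+\|V_t\|_1)\big).$$
Finally, $Z_t=\max_{j\le t}\big(\sum_{k=j}^t(Q_k-C_1a)\big)_+$. ∎

For fixed $T$, the iterates and true gradients are deterministically bounded. All expectations below are therefore finite.

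## B The Descent Inequality

Define the predictable quantities
$$\tilde D_{t,i}=w_{t,i}+\sqrt{a_t}S_t,\qquad \rho_{t,i}=\frac{\sqrt{a_t}S_t}{\tilde D_{t,i}},\qquad s_{t,i}^2=\mathbb E_th_{t,i}^2+u_{t-1,i}^2,$$
$$s_t^2=\sum_is_{t,i}^2=\frac{\mathbb E_tQ_t}{a_t},\qquad R_t=\sum_i\frac{\mu_{t,i}^2}{\tilde D_{t,i}},\qquad \mathcal B_t=\sum_i|\mu_{t,i}|\rho_{t,i}s_{t,i}.$$
Here $R_t$ is the descent term and $\mathcal B_t$ bounds the bias.

**Lemma 2.**
$$\mathbb E_tF(z_{t+1})-F(z_t)\le-\eta R_t+\frac{L_0\eta^2}2\mathbb E_t\|h_t\|^2+\eta\,\tilde O\Big(\mathcal B_t+a_tG_ts_t+\eta s_t\sqrt{R_t}+\eta(\delta^7+\sqrt{a_t}+G_t)s_t^2\Big).$$

*Proof.* Write $z'=z_{t+1}-z_t$. Unbiasedness gives
$$\mathbb E_th_{t,i}-\frac{\mu_{t,i}}{\tilde D_{t,i}}=\frac{\mathbb E_t[h_{t,i}(\tilde D_{t,i}-D_{t,i})]}{\tilde D_{t,i}},$$
and $\mathbb E_t(\tilde D_{t,i}-D_{t,i})^2\le2a_tS_t^2$. By (4), $(\mathbb E_te_{t,i}^2)^{1/2}\le2\rho_{t,i}+2a_t$. Cauchy–Schwarz and (3) therefore give
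$$|\mathbb E_tz_i'+\eta c_t\mu_{t,i}/\tilde D_{t,i}|\lesssim\eta(\rho_{t,i}+a_t)s_{t,i}.$$
Since $c_t\ge1$,
$$\langle\mu_t,\mathbb E_tz'\rangle\le-\eta R_t+\eta\,\tilde O(\mathcal B_t+a_tG_ts_t).$$

Put $\chi=\min(1,\sqrt{a_t}+G_t)$. Then $\rho_{t,i}+a_t\lesssim\chi$ and $c_t-1\lesssim1/t\le\chi$. Consequently,
$$\|\mathbb E_tz'\|\lesssim\eta\min(s_t,\sqrt{R_t}+\chi s_t),\qquad \mathbb E_t\|z'\|^2\le\eta^2\mathbb E_t\|h_t\|^2+\tilde O(\eta^2\chi s_t^2).$$
Also, $\|\nabla f(z_t)-\mu_t\|\lesssim(1+G_t)\min(\eta s_t,\delta^7)$. Thus $\|\nabla f(z_t)\|\lesssim G_t+\delta^7$ and
$$\langle\nabla f(z_t)-\mu_t,\mathbb E_tz'\rangle\lesssim\eta^2\big(s_t\sqrt{R_t}+(\chi+G_t)s_t^2\big).$$
Insert these bounds in (6). ∎

## C Stage I: The Tail Estimate

**Lemma 3.** For $t\le T$, we have $\mathbb E\log(T+\|V_t\|_1)\lesssim1$. Moreover, every random variable $0\le X\le S_t$ satisfies
$$\mathbb E[X(1+Z_{t-1})^2]\lesssim\mathbb EX+1/T.$$

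*Proof.* Set
$$p=4\delta^3,\qquad\theta=\delta^{5/2},\qquad\kappa=\delta^{1/4},\qquad\Lambda=\delta^{-5},\qquad I_t=\mathbf 1\{Z_{t-1}\le\Lambda/2\}.$$

*Step 1: the bias.* Let
$$\xi_i=\min\big(\sqrt{V_{t,i}}-\omega_{t,i},\,S_t\big),\qquad J_t=\sum_i\frac{S_t\xi_i}{S_t+\omega_{t,i}}\in[0,dS_t].$$
With $\bar g=\min(|g_{t,i}|,S_t)$, we have
$$\xi_i\ge\sqrt{\omega_{t,i}^2+\bar g^2}-\omega_{t,i}\ge\frac{\bar g^2}{2(\omega_{t,i}+S_t)}.$$
The inequality $|g_{t,i}|\le\bar g(1+|g_{t,i}|/S_t)$ and Cauchy–Schwarz give $\mu_{t,i}^2\le4\mathbb E_t\bar g^2$. Hence
$$\mathbb E_tJ_t\ge\frac{S_t}8\sum_i\frac{\mu_{t,i}^2}{(\omega_{t,i}+S_t)^2}.$$
Since $\rho_{t,i}\le S_t/(\omega_{t,i}+S_t)$, it follows that $\eta\mathcal B_t\le r_t(8\,\mathbb E_tJ_t\cdot S_t\mathbb E_tQ_t)^{1/2}$. Lemma 2 and Young's inequality now give
$$\mathbb E_tF(z_{t+1})-F(z_t)\le-\frac\eta2R_t+C_2r_t\mathbb E_t\Big[\frac{J_t}\theta+\theta S_tQ_t\Big]+\tilde O\big(S_t(\delta^{14}\mathbb E_tQ_t+a_t^2)\big).\tag{7}$$

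*Step 2: a common scale.* Define
$$N_0=\delta^{-3}S_1,\qquad N_t^2=\beta_2N_{t-1}^2+\|g_t\|^2+S_t^2,\qquad N_t'=\sqrt{\beta_2}N_{t-1},\qquad n_t=N_t-N_t'.$$
Then $N_t^2\ge\|V_t\|_1$ and $N_{t-1}^2\ge1/a_t$.

Lemma 1(b) gives $N_{t-1}^2\ge\delta^{-6}S_t^2/8$. To see this, use the last $\lceil\delta^{-6}\rceil$ terms $S_j^2$ when $t-1\ge\delta^{-6}$, and use $N_0$ otherwise. Thus $S_t\le pN_t'$ and $\tilde D_{t,i}\lesssim\sqrt{a_t}N_t'$. We obtain
$$\mathbb E_tn_t\le S_t^2/N_t',\qquad \mathbb E_tn_t^2\le2S_t^2,\qquad r_tS_t^2/N_t'\lesssim\eta(R_t+1).\tag{8}$$

*Step 3: the potential.* Let $\bar\Phi=d\log(1+1/p)$ and
$$\Phi_t=\sum_i\log\Big(1+\frac{\sqrt{V_{t,i}}}{pN_t}\Big)\in[0,\bar\Phi],\qquad 
U_t=N_t\Big(3-\frac{\Phi_t}{\bar\Phi}-\frac{\min(Z_t,\Lambda)}\Lambda\Big)\in[N_t,3N_t].$$
We have
$$\Phi_t-\Phi_{t-1}=\sum_i\log\frac{pN_t+\sqrt{V_{t,i}}}{pN_t'+\omega_{t,i}}-d\log\frac{N_t}{N_t'}.$$
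Using $\xi_i\le S_t\le pN_t'$ and $\log(1+x)\ge x/2$ on $[0,1]$, we get
$$N_t'(\Phi_t-\Phi_{t-1})\ge J_t/(2p)-dn_t.$$
Since $Q_t\le\Lambda/2$, we also have
$$\min(Z_t,\Lambda)-\min(Z_{t-1},\Lambda)\ge I_tQ_t-C_1a.$$
Therefore
$$U_t-\sqrt{\beta_2}U_{t-1}\le4n_t-\frac{J_t}{2p\bar\Phi}-\frac{S_tI_tQ_t}{p\Lambda}+\frac{C_1aN_t'}\Lambda.$$
The last term is at most $(1-\sqrt{\beta_2})U_{t-1}$. Furthermore, $\kappa/p=\delta^{-1/4}/(4\theta)$ and $\kappa/(p\Lambda)=\delta^{-1/4}\theta/4$. Hence
$$\kappa(U_t-U_{t-1})\le4\kappa n_t-2C_2(J_t/\theta+\theta S_tI_tQ_t).\tag{9}$$

*Step 4: a supermartingale.* Put
$$Y_t=T+F(z_t)+\kappa r_tU_{t-1},$$
$$W_t=F(z_{t+1})-F(z_t)+4\kappa r_tn_t-2C_2r_t(J_t/\theta+\theta S_tI_tQ_t).$$
By (9), $Y_{t+1}\le(r_{t+1}/r_t)(Y_t+W_t)$. We have
$$S_t\lesssim Y_t,\qquad \kappa r_tN_t'\le Y_t,\qquad |F(z_{t+1})-F(z_t)|\lesssim S_tr_t\sqrt{Q_t}.$$
Since $r_t/\theta\lesssim\delta^{9/2}$, it follows that $W_t\ge-Y_t/2$.

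Write $\gamma_t=\delta^{14}+\delta^{19/2}(1-I_t)$. By (7), (8) and $J_t\le dS_t$,
$$\mathbb E_tW_t\le-\frac\eta2R_t-\frac{C_2r_t}\theta\mathbb E_tJ_t+\tilde O\big(\kappa\eta(R_t+1)+Y_t(\gamma_t\mathbb E_tQ_t+a_t^2)\big),$$
$$\frac{\mathbb E_tW_t^2}{Y_t}\lesssim\delta^{14}Y_t\mathbb E_tQ_t+\kappa\eta(R_t+1)+\delta^{9/2}\frac{r_t}\theta\mathbb E_tJ_t.$$
In $2\mathbb E_tW_t+\mathbb E_tW_t^2/Y_t$, the negative terms absorb all positive terms containing $R_t$ or $J_t$. The remaining $\tilde O(\kappa\eta)$ is at most $1\le Y_t/T$. Thus
$$\mathbb E_t(Y_t+W_t)^2\le Y_t^2(1+\alpha_t+C_3\gamma_t\mathbb E_tQ_t),\qquad \alpha_t=1/T+C_3a_t^2,$$
and $\sum_{t\le T}\alpha_t\lesssim1$.

Since $e^{-x}\le1-x/2$ on $[0,1]$ and $(Y_t+W_t)^2\ge Y_t^2/4$,
$$\mathbb E_t\big[(Y_t+W_t)^2e^{-8C_3\gamma_tQ_t}\big]\le(1+\alpha_t)Y_t^2.$$
Consequently,
$$M_t=\Big(\frac{r_1}{r_t}\Big)^2Y_t^2\exp\Big(-\sum_{j<t}(\alpha_j+8C_3\gamma_jQ_j)\Big),\qquad t\le T+1,$$
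is a supermartingale. Here $M_1\lesssim T^2$ and $(r_t/r_1)^2\le t$.

*Step 5: two uses of $M_t$.* Since $N_{t-1}\le Y_t/(\kappa\eta)$, Lemma 1(c) gives
$$Z_{t-1}\lesssim\log(T+\|V_{t-1}\|_1)\lesssim\log Y_t,\qquad \sum_{j<t}Q_j\lesssim\delta^{-14}+\log Y_t.\tag{10}$$
Using $\gamma_j\le2\delta^{19/2}$, we get $M_t\ge Y_t^{7/4}\exp(-\tilde O(\delta^{-9/2}))$. Therefore
$$\mathbb EY_t^{7/4}\le\exp(\tilde O(\delta^{-9/2})).$$

Let $\tau$ be the first time with $I_\tau=0$. Before $\tau$ we have $\gamma_j=\delta^{14}$, so optional stopping and (10) give
$$\mathbb EY_{t\wedge\tau}^{7/4}\le\exp(\tilde O(1)).$$
On $\{\tau\le t\}$, (10) gives $\log Y_\tau\ge\delta^{-5}/C_4$. Hence $\mathbb P(\tau\le t)\le\exp(\tilde O(1)-\delta^{-5}/C_4)$. By Hölder's inequality,
$$\mathbb EY_t^{3/2}\le\mathbb EY_{t\wedge\tau}^{7/4}+(\mathbb EY_t^{7/4})^{6/7}\,\mathbb P(\tau\le t)^{1/7}\le\exp(\tilde O(1)).$$

The first claim follows from (10) and Jensen's inequality. For the second, note that $X(1+Z_{t-1})^2\lesssim Y_t^{5/4}$. Splitting at $Y_t=e^K$, for $K\ge1$, gives
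$$\mathbb E[X(1+Z_{t-1})^2]\lesssim K^2\mathbb EX+e^{-K/4}\mathbb EY_t^{3/2}.$$
Choose $K=\tilde O(1)$ so that the last term is at most $1/T$. ∎

## D Stage II: The Error Terms

Write $\mathbb A[X_t]=\frac1T\sum_{t=1}^T\mathbb EX_t$, and define
$$\mathcal R=\mathbb A[R_t]+\frac{\mathbb EF(z_{T+1})}{\eta T}+\delta^{15},\qquad H_t=\|\hat v_t\|_1^{1/2},\qquad\Gamma_t=\min(G_t^2,G_t).$$
Since $\sum_tQ_t\le Z_T+C_1aT$, Lemmas 1 and 3 give
$$\mathbb A[Q_t]\lesssim\delta^{16},\qquad\mathbb A[s_t^2]\lesssim1.\tag{11}$$
If $X_t\ge0$ and $X_t\lesssim1$ for $t\le\delta^{-6}$, then $a_t\le a+1/t$ implies
$$\mathbb A[a_tX_t]\lesssim1/T+\delta^6\mathbb A[X_t].\tag{12}$$
By Lemma 1(b), this applies to $R_t$ and $\Gamma_t$.

**Lemma 4.** For every $K\ge1$,
$$\mathbb A\Big[\frac{H_{t-1}^2}{(H_{t-1}^2+K^2)^{1/2}}\Big]\le\frac{\sigma_0^2}K+\tilde O(\delta^{-10}\mathcal R).\tag{13}$$
Moreover, $\mathbb A[\Gamma_t]\lesssim\delta^{-5}\mathcal R$ and $\mathbb A[a_tS_t]\lesssim\delta\mathcal R$.

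*Proof.* Let $\Omega_t=(H_t^2+K^2)^{1/2}$, and put
$$x=\Omega_{t-1}^2+a_t(\sigma_0^2-H_{t-1}^2),\qquad y=a_t\sigma_1^2G_t^2.$$
We have $\tilde D_{t,i}\lesssim\sqrt{x+y}$. By Jensen's inequality,
$$\mathbb E_t\Omega_t\le\sqrt{x+y}\le\sqrt x+\frac y{\sqrt{x+y}}\le\Omega_{t-1}+\frac{a_t(\sigma_0^2-H_{t-1}^2)}{2\Omega_{t-1}}+\tilde O(a_tR_t).$$
Sum over $t$, using $\Omega_t\ge\Omega_0=K$, $a_t\ge a$, $\sum_ta_t\le aT+\tilde O(1)$ and (12). Dividing by $aT/2$ proves (13).

Next, $G_t^2\le R_t\max_i\tilde D_{t,i}\lesssim R_t(1+H_{t-1}+G_t)$. Thus
$$G_t^2\lesssim KR_t+R_tH_{t-1}\mathbf 1\{H_{t-1}>K\}+R_t^2.$$
The function $x\mapsto\min(x,\sqrt x)$ is increasing and subadditive, so
$$\Gamma_t\lesssim KR_t+(R_tH_{t-1}\mathbf 1\{H_{t-1}>K\})^{1/2}.$$
With $K=\delta^{-5}$, Cauchy–Schwarz and (13) give
$$\mathbb A[\Gamma_t]\lesssim\delta^{-5}\mathcal R+\big(\mathcal R(\delta^5+\delta^{-10}\mathcal R)\big)^{1/2}\lesssim\delta^{-5}\mathcal R.$$
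The last claim follows from $S_t\lesssim1+\Gamma_t$ and (12). ∎

**Lemma 5.** Let $A_t=\min(G_t^4,G_t)$. Then $\mathbb A[A_tQ_t]\lesssim\delta^9\mathcal R$ and $\mathbb A[G_tQ_t]\lesssim\delta^3\mathcal R$.

*Proof.* Since $Q_t\le Z_t-Z_{t-1}+C_1a$, summation by parts gives
$$\sum_{t=1}^TA_tQ_t\le A_TZ_T+\sum_{t=2}^T(A_{t-1}-A_t)Z_{t-1}+C_1a\sum_{t=1}^TA_t.\tag{14}$$
The function $G\mapsto\min(G^2,\sqrt G)$ has derivative at most $2\min(G,G^{-1/2})$. Also, $|G_{t-1}-G_t|\lesssim(1+G_t)\delta^7\sqrt{Q_t}$. Considering $G_t\le1$ and $G_t>1$ separately, we find that $y_t=\sqrt{A_{t-1}}-\sqrt{A_t}$ satisfies
$$y_t^2\lesssim\delta^{14}(\Gamma_t+\delta^{14})Q_t.$$
Since $A_{t-1}-A_t=2\sqrt{A_t}\,y_t+y_t^2$, Young's inequality gives
$$(A_{t-1}-A_t)Z_{t-1}\le\tfrac12A_tQ_t+\tilde O\big(\delta^{14}(\Gamma_t+\delta^{14})(1+Z_{t-1})^2\big).$$

Insert this in (14), and apply Lemma 3 with $X=\Gamma_t$ and with $X=1$. For the boundary term, $Z_T\lesssim1+Z_{T-1}$, so Lemmas 3 and 1(b) give
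$$\mathbb E[A_TZ_T]\lesssim\mathbb ES_T\lesssim1+\eta T\mathcal R.$$
As $A_t\le\Gamma_t$, we conclude that
$$\mathbb A[A_tQ_t]\lesssim\delta^{14}\mathbb A[\Gamma_t]+\delta^{28}+\delta^{15}\mathcal R\lesssim\delta^9\mathcal R.$$
The second claim follows from $G_t\le\delta^2+\delta^{-6}A_t$ and (11). ∎

## E Stage III: Proof of Theorem 1

*Absorbing the errors.* We have
$$\rho_{t,i}^2\tilde D_{t,i}\le a_t\min(S_t^2/\lambda,\ S_t/\sqrt a)\lesssim a_t(1+\delta^{-8}A_t).$$
Hence $\mathcal B_t^2\lesssim R_t(1+\delta^{-8}A_t)\mathbb E_tQ_t$. By (11), Lemmas 4 and 5, Cauchy–Schwarz and $\mathcal R\ge\delta^{15}$,
$$\mathbb A[\mathcal B_t]\lesssim\delta^{1/2}\mathcal R,\qquad \mathbb A[a_tG_ts_t]\le\big(\mathbb A[a_tG_t]\,\mathbb A[G_tQ_t]\big)^{1/2}\lesssim\delta^2\mathcal R,$$
$$\eta\,\mathbb A\big[s_t\sqrt{R_t}+(\delta^7+\sqrt{a_t})s_t^2\big]\lesssim\delta^7\mathcal R,\qquad \eta\,\mathbb A[G_ts_t^2]\lesssim\delta^2\mathcal R.$$
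Summing Lemma 2 therefore gives
$$\mathcal R-\delta^{15}\le\frac\Delta{\eta T}+\frac{L_0\eta}2\mathbb A[\|h_t\|^2]+\tilde O(\delta^{1/2}\mathcal R).\tag{15}$$
By (11), it follows that $\mathcal R\lesssim\delta^{15}$.

*The denominators.* Take $K=\delta^{-3}$ in (13). Then $E_t=KH_{t-1}^2/(H_{t-1}^2+K^2)^{1/2}$ satisfies $\mathbb A[E_t]\le\sigma_0^2+\tilde O(\delta^2)$. If $H_{t-1}\le\delta^{-2}$, then $H_{t-1}^2\le(1+\delta^2)E_t$. Otherwise, $H_{t-1}\le2\delta^2E_t$. Thus
$$\mathbb A[H_{t-1}^2\mathbf 1\{H_{t-1}\le\delta^{-2}\}]\le\sigma_0^2+\tilde O(\delta^2),\qquad \mathbb A[H_{t-1}\mathbf 1\{H_{t-1}>\delta^{-2}\}]\lesssim\delta^2.\tag{16}$$
In particular, $\mathbb A[H_{t-1}]\le\sigma_0+\tilde O(\delta)$.

*The normalized gradients.* Let
$$\phi(v)=\frac v{(\sqrt v+\lambda)^2},\qquad \Psi(v)=\int_0^v\frac{ds}{(\sqrt s+\lambda)^2}\le\log(1+v/\lambda^2).$$
Both functions are increasing and concave. In addition, $\phi\le1$ and $\phi'\le\lambda^{-2}$. Coordinate-wise,
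$$h_t^2-\phi(\hat v_t)=\Big(\frac1{a_t}-1\Big)\frac{\hat v_t-\hat v_{t-1}}{D_t^2}\le\Big(\frac1{a_t}-1\Big)\big(\Psi(\hat v_t)-\Psi(\hat v_{t-1})\big).$$
The coefficients are nonnegative and increasing, so the sum over $t$ is at most $\Psi(\hat v_T)/a$. Also, $\sum_i\phi(\hat v_{t,i})\le d\phi(H_t^2/d)$. Lemma 3, (16) and Jensen's inequality give
$$\mathbb A[\|h_t\|^2]\le\mathbb A[d\phi(H_{t-1}^2/d)]+\tilde O(\delta^{14})\le d\phi(\sigma_0^2/d)+\tilde O(\delta^2)=d_\lambda+\tilde O(\delta^2).$$
Substituting in (15), we obtain
$$\mathbb A[R_t]\le\mathcal C\,T^{-1/2}+\tilde O(T^{-31/60}).$$

*Conclusion.* Lemma 4 gives $\mathbb A[\sqrt{a_t}S_t]\le(\mathbb A[a_tS_t]\,\mathbb A[S_t])^{1/2}\lesssim\delta^8$. Hence
$$\mathbb A\Big[\sum_i\tilde D_{t,i}\Big]\le\sqrt d\sigma_0+d\lambda+\tilde O(\delta),\qquad \mathbb A\Big[\max_i\tilde D_{t,i}\Big]\le\sigma_0+\lambda+\tilde O(\delta).$$
By Cauchy–Schwarz, $\mathcal E_1^2\le\mathbb A[R_t]\,\mathbb A[\sum_i\tilde D_{t,i}]$ and $\mathcal E_2^2\le\mathbb A[R_t]\,\mathbb A[\max_i\tilde D_{t,i}]$. ∎

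## F Proof of Theorem 2

Constants in this appendix may depend on all fixed parameters. Put $L=L_0$, $\sigma=\sigma_0/\sqrt d$, $\Delta'=\Delta/d$ and
$$\gamma=\frac\eta{\sigma+\lambda},\qquad \ell=\sigma\sqrt{\gamma/L},\qquad \nu=\sqrt{\frac{2\Delta'}{\gamma T}},\qquad K=8+\frac\nu{L\ell}.$$
Both $\ell$ and $\nu$ have order $T^{-1/4}$, and $K$ is constant. Let
$$n_0=\lceil1/a\rceil,\qquad n=\lceil\delta^{-3/4}\sqrt T\rceil,\qquad n'=\lceil\sqrt T\log^2T\rceil,\qquad P=(1-\delta^{1/8})\gamma\nu n.$$
Note that $P$ has order $\delta^{-3/4}\ell$.

**Objective.** Take $f(x)=\sum_i\varphi(x_i)$. Place wells at $0,-P,\dots,-NP$, where $N=\lceil T/(2n)\rceil+1$. Define $\varphi'$ as follows.

- Within distance $4\ell$ of a well $c$, set $\varphi'(x)=L(x-c)$. Use this formula also everywhere to the left of the last well.
- At all other points at distance at least $K\ell$ from every well, set $\varphi'=\nu$.
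- Interpolate linearly in between.

The choice of $K$ makes $\varphi'$ $L$-Lipschitz. To keep it bounded, truncate it below at $-4L\ell$. Start each coordinate at $\gamma\nu n_0+P/2$. Its initial gap is at most
$$\nu(\gamma\nu n_0+P/2+NP)+O(N\ell^2)\le(1-\delta^{1/8})\Delta'+O(\delta^{3/4})\le\Delta'.$$

**Noise.** In each coordinate let $g_t=\varphi'(x_t)+\xi_t$. For $t\le n_0$, the $\xi_t$ are independent and centered, with $\nu+\xi_t\in\{\pm\sigma\}$.

Divide the later steps into slots $0,1,2,\dots$ of length $n$. Coordinate $i$ is *active* in slot $j$ if $j\ge1$ and $i+j$ is even. Otherwise its noise is zero.

A *trial of size $k$* is the noise
$$\xi_t=\frac{2k\ell}\gamma(\varepsilon_t-p_k),\qquad p_k=\frac{\gamma L}{2k^2},$$
where $\varepsilon_t$ is a fresh Bernoulli$(p_k)$ variable. Its variance is $2\sigma^2(1-p_k)$. We call $\varepsilon_t=1$ a success.

In the first $n-n'$ steps of an active slot, use trials of size $s\in\{\pm1\}$. Start with $s=1$ and flip $s$ after each success. In the last $n'$ steps, use trials of size $K$ until the first success, and zero noise afterwards.

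At most $d/2$ coordinates are active at once, so Assumption 2 holds with $\sigma_1=1$.

**A likely event.** With probability $1-o(1)$, the following hold in all coordinates.

1. The partial sums of $c_t\xi_t$ up to time $n_0$ are $\tilde O(\sqrt{n_0})$.
2. Every *block* of $\lceil\sqrt T\rceil$ consecutive steps contains at most $\log T$ successes.
3. Every complete active slot has a success of size $K$.
4. $|\sqrt{\hat v_t}-\sigma|\lesssim\delta^{1/4}$ for $n_0\le t\le T$.

Item 1 is Azuma's inequality. Items 2 and 3 follow from binomial tails and a union bound, since the success probabilities have order $T^{-1/2}$.

For item 4, let $g_j^\circ=\nu+\xi_j$ for $j\le n_0$ and $g_j^\circ=\xi_j$ afterwards. Replacing $g$ by $g^\circ$ changes $\sqrt{\hat v_t}$ by $O(T^{-1/4})$. On any interval of length $m$,
$$\Big|\sum_j\big(\mathbb E_j(g_j^\circ)^2-\sigma^2\big)\Big|=O(n+mn'/n).$$
The weights in $\hat v_t$ are monotone, sum to one, and are at most $2a$. By summation by parts, the weighted conditional mean is $\sigma^2+O(an+n'/n)=\sigma^2+O(\delta^{1/4})$.

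The centered weighted sum has increments and predictable variation of size $O(a\sqrt T)=O(\delta)$. Freedman's inequality (1975) bounds a martingale with increments at most $b$ and predictable variation at most $w$ by $O(\sqrt{wu}+bu)$, with probability at least $1-2e^{-u}$. Taking $u=2\log T$ and a union bound proves item 4.

**Dynamics on this event.** During the first $n_0$ steps, as long as $\varphi'(x_t)=\nu$, we have $\hat v_t=\sigma^2$ and $z_{t+1}=z_t-\gamma c_t(\nu+\xi_t)$. Since $\gamma\sqrt{n_0}=O(\delta^{-1/2}\ell)$, item 1 and induction show that the coordinate stays on the initial slope and ends at $P/2+o(P)$.

Afterwards, item 2 shows that the sum of $|g_t|+|\hat m_{t-1}|$ over a block is $\tilde O(\ell/\gamma)$. Also, $|z_t-x_t|=O(\gamma|\hat m_{t-1}|)$. By (3) and item 4,
$$z_{t+1}=z_t-\gamma(\varphi'(z_t)+\xi_t)+\mathrm{err}_t,\qquad \sum_{\text{block}}|\mathrm{err}_t|\lesssim\delta^{1/4}\ell.\tag{17}$$
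Inside a well, each block contracts distances by a constant factor, so these errors accumulate to $o(\ell)$. We now follow one cycle, measuring $z$ from the current well.

*Bouncing.* Suppose an active slot begins with $|z|\le\ell$. During trials of size $s$, (17) shows that $y=z-s\ell$ satisfies
$$y_{t+1}=(1-\gamma L)y_t+\mathrm{err}_t,$$
whether or not the trial succeeds. Thus $|z|\le(3+o(1))\ell$ throughout. After $n'$ steps, $|z|=(1+o(1))\ell$.

*Escaping.* Before the success of size $K$, the same recursion holds for $z-\ell/K$, so $|z|\le2\ell$. The success moves $z$ by $-2K\ell+o(\ell)$, onto the next slope.

*Sliding.* The noise is now zero for between $n$ and $n+n'$ steps. By (17), crossing the slope takes $(1-\delta^{1/8}\pm\tilde O(\delta^{1/4}))n$ steps. Between the slope and the next quadratic region, $\varphi'\ge\min(\nu,4L\ell)$. Hence, after $O(\sqrt T)$ further steps, $z$ is within $\ell$ of the next well and stays there. This happens before the next active slot.

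The sliding argument also applies to slot $0$, which starts the induction. So each coordinate spends $(\frac12-o(1))T$ steps with $|\varphi'(z_t)|=\nu$, and as many with $|\varphi'(z_t)|=(1+o(1))L\ell$. The time average of $|x_t-z_t|$ is $o(\ell)$. Therefore
$$\mathcal E_1\ge(1-o(1))\,d\,\frac{\nu+L\ell}2\ge(1-o(1))\,d\sqrt{\nu L\ell}=(1-o(1))\sqrt d\left(\frac{2\Delta L_0\sigma_0^2}T\right)^{1/4}.\qquad∎$$

## G Proof of Theorem 3

Keep $L,\sigma,\Delta',\gamma$ as in Appendix F, and now put $\nu=\frac18(\Delta'L\sigma^2/T)^{1/4}$. Let $f(x)=\sum_i\varphi(x_i)$, where $\varphi'(x)$ is $Lx$ clipped to $[-\nu,\nu]$. Start each coordinate at $\Delta'/\nu$. Its gradient estimate takes values $\pm\sigma$ and has mean $\varphi'$. Assumptions 1–3 hold for large $T$.

Consider one coordinate. We have $\hat v_t=\sigma^2$ for every $\beta_2$, so
$$x_{t+n}-x_t=-\gamma\sum_j\alpha_jg_j,$$
with deterministic weights satisfying
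$$\sum_j\alpha_j=n,\qquad 0\le\alpha_j\le\frac1{1-\beta_1^t},\qquad \alpha_j\ge1-\beta_1^{t+n-j}\quad(t\le j<t+n).$$
The predictable part of $\sum_j\alpha_jg_j$ has absolute value at most $\nu n$. Call the martingale part $M$.

*Case 1: $\gamma\le\Delta'/(4\nu^2T)$.* For large $T$ and all $t\le T$,
$$\mathbb E|x_t-x_1|\le\gamma\nu T+\gamma\sigma\sqrt{T/(1-\beta_1)}\le2\gamma\nu T\le x_1/2.$$
By Markov's inequality, $x_t\ge x_1/4\ge\nu/L$ with probability at least $1/3$. Hence $\mathbb E|\varphi'(x_t)|\ge\nu/3$.

*Case 2: $\gamma>\Delta'/(4\nu^2T)=1024\nu^2/(L\sigma^2)$.* Take $n=\lfloor(\sigma/(16\nu))^2\rfloor$, which has order $\sqrt T$, and let $n\le t\le T-n$. For large $T$, all weights are at most $2$, and at least $n/2$ of them are at least $1/2$. Each conditional variance is at least $\sigma^2/2$. Thus $\mathbb EM^2\ge n\sigma^2/16$.

Azuma's inequality gives $\mathbb EM^4\le Cn^2\sigma^4$ with $C$ absolute. By the Paley–Zygmund inequality, $|M|\ge\sigma\sqrt n/8$ with probability at least an absolute $p_0>0$. On this event,
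$$|x_{t+n}-x_t|\ge\frac{\gamma\sigma\sqrt n}{16}\ge\frac{\gamma\sigma^2}{512\nu}>\frac{2\nu}L.$$
So at least one of the two iterates has $|\varphi'|=\nu$. Summing over $t$ gives $\frac1T\sum_t\mathbb E|\varphi'(x_t)|\ge p_0\nu/4$.

In both cases, summing over coordinates gives $\mathcal E_1\ge c\sqrt d\,(\Delta L_0\sigma_0^2/T)^{1/4}$. ∎
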